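# A SHARP SMOOTHNESS THRESHOLD FOR DENSITY APPROXIMATION AND ESTIMATION BY FINITE NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the approximation of densities on $\mathbb R^d$ by mixtures of $k$ normal densities with unrestricted means and covariances. The densities have Hölder smoothness $\beta$ and a bounded $p$-th weak moment, and they are allowed to vanish. Let $s=\beta p/\{d(\beta+p+d)\}$. Over a class of sufficiently large radius, the worst-case error in the $L_1$ and squared Hellinger distances is of exact order $k^{-s}$ when $(d-1)s<6$, and is $k^{-6/(d-1)+o(1)}$ otherwise. For compactly supported densities, the rate $k^{-\beta/d}$ therefore holds for every $\beta$ on the line, and in higher dimensions it holds below and fails above $\beta=6d/(d-1)$. We deduce that a maximum likelihood estimator, with a variance floor and a sufficiently large penalty on $k$, is within a factor $\log n$ of the minimax squared Hellinger risk when $(d-1)s<6$, and misses it by a power of $n$ when $(d-1)s>6$. The upper bounds on the risk also hold for the average marginal density of independent, not identically distributed observations.

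*Key words and phrases:* Adaptive estimation, Hellinger distance, maximum likelihood, nonlinear approximation, normal mixture, saturation, weak moment.

## 1. Introduction

Finite normal mixtures are widely used to estimate densities that are not themselves normal mixtures (Priebe (1994), Fraley and Raftery (2002)). The usual justification is that they can approximate any density. The statistical value of this fact depends on the number of components needed.

When the true density is a normal mixture, much is known (Genovese and Wasserman (2000), Ghosal and van der Vaart (2001), Wang and Li (2026), Han, Martínez León and Qian (2026)). Zhang (2009) proved that the generalized maximum likelihood estimator (GMLE) on the line has the squared Hellinger rate $n^{-p/(1+p)}$, up to logarithms, under a $p$-th weak moment condition. His result allows independent, not identically distributed (inid) observations. In his Section 3.4 he also considered the GMLE as a sieve estimator of a general density. The bound there contains an approximation error, governed by smoothness and tails, whose order was left open.

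For smooth densities, the main approximation results are those of Ghosal and van der Vaart (2007), Kruijer, Rousseau and van der Vaart (2010), and Shen, Tokdar and Ghosal (2013). They involve logarithmic factors and light tails, and they require the derivatives of the density to be small relative to the density itself. They do not say whether normal mixtures are efficient on an ordinary Hölder class, whose members may have zeros.

In this paper we answer that question. Take first compactly supported densities with Hölder smoothness $\beta$. On the line, $k$ normal components give an $L_1$ error of order $k^{-\beta}$ for every $\beta>0$, with no logarithmic factor. In dimension $d\ge2$, they give the optimal order $k^{-\beta/d}$ when $\beta<6d/(d-1)$. Further smoothness does not improve the exponent: there is an infinitely differentiable density for which every mixture of $k$ normal, or even log-concave, densities has error at least $ck^{-6/(d-1)}$.

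We obtain the corresponding results under every weak moment condition, and use them to find the exact exponent of the maximum risk of a penalized maximum likelihood estimator. On the line, this exponent tends to Zhang's $p/(1+p)$ as $\beta\to\infty$.

Section 2 states the approximation theorem. Section 3 gives its statistical consequences and compares it with earlier work. Section 4 explains the threshold and the limits of our results. All proofs are in Section 5.

## 2. The Main Theorem

We describe the density class and the mixtures, and then state the rates.

### 2.1. The density class

Let $\beta>0$, $0<p\le\infty$, $B\ge1$ and $r\equiv\lceil\beta\rceil-1$. Let $\mathscr D\equiv\mathscr D(\beta,p,B)$ be the class of probability densities $f$ on $\mathbb R^d$ such that

$$
\max_{|\alpha|\le r}\|\partial^\alpha f\|_\infty\le B,\qquad \max_{|\alpha|=r}|\partial^\alpha f(x)-\partial^\alpha f(y)|\le B|x-y|^{\beta-r}
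\tag{2.1}
$$

for all $x,y$, and

$$
\int_{|x|>M}f(x)\,dx\le (B/M)^p\quad\text{for all }M>0.
\tag{2.2}
$$

For $p=\infty$, (2.2) means that $f$ is supported in $\{|x|\le B\}$. Define

$$
\gamma\equiv\frac{\beta}{\beta+d}\cdot\frac{p}{p+d},\qquad
s\equiv\frac{\gamma}{1-\gamma}=\frac{\beta p}{d(\beta+p+d)},\qquad
s_*\equiv\frac6{d-1}.
\tag{2.3}
$$

Here $\gamma=\beta/(\beta+d)$ and $s=\beta/d$ for $p=\infty$, and $s_*=\infty$ for $d=1$. The condition $s<s_*$ is equivalent to $\gamma<6/(d+5)$.

Fix an infinitely differentiable function $\chi$ that is positive on $\{|x|<2\}$ and zero elsewhere, and define the density

$$
f_*(x)\propto(|x|^2-1)^2\chi(x).
\tag{2.4}
$$

It belongs to $\mathscr D(\beta,p,B)$ for every $\beta$ and $p$, once $B$ is large.

### 2.2. Finite mixtures

Let $\varphi(x;\xi,\Sigma)$ be the $N(\xi,\Sigma)$ density, and let

$$
\mathscr M_k\equiv\Big\{\sum_{j=1}^kw_j\varphi(\cdot\,;\xi_j,\Sigma_j):\ w_j\ge0,\ \sum_{j=1}^kw_j=1,\ \xi_j\in\mathbb R^d,\ \Sigma_j\succ0\Big\}.
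$$

Let $\mathscr L_k\supset\mathscr M_k$ be the family of mixtures of $k$ log-concave densities. The squared Hellinger distance is $d_H^2(f,g)\equiv\int(\sqrt f-\sqrt g)^2$. Since $d_H^2(f,g)\le\|f-g\|_1$, we state upper bounds in $L_1$ and lower bounds in $d_H^2$.

### 2.3. Approximation rates

**Theorem 1.** (i) *Suppose $0<t\le s$ and $t<s_*$. There is a constant $C=C(d,\beta,p,B,t)$ such that for all $k\ge1$,*

$$
\sup_{f\in\mathscr D}\ \inf_{g\in\mathscr M_k}\|f-g\|_1\le Ck^{-t}.
\tag{2.5}
$$

(ii) *There are constants $B_0=B_0(d,\beta)$ and $c=c(d,\beta,p)>0$ such that for all $B\ge B_0$ and $k\ge1$,*

$$
\sup_{f\in\mathscr D}\ \inf_{g\in\mathscr L_k}d_H^2(f,g)\ge ck^{-\min(s,s_*)}.
\tag{2.6}
$$

*For $d\ge2$, the density* (2.4) *satisfies*

$$
\inf_{g\in\mathscr L_k}d_H^2(f_*,g)\ge ck^{-6/(d-1)}.
\tag{2.7}
$$

*Thus, for $B\ge B_0$, the worst-case error of $\mathscr M_k$ in either loss is of exact order $k^{-s}$ if $s<s_*$, and is $k^{-s_*+o(1)}$ if $s\ge s_*$.*

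**Remark 1.** The condition $s<s_*$ holds for all $(\beta,p)$ when $d=1$. It holds in every dimension when $\min(\beta,p)\le6$.

**Remark 2.** The proof also covers Hölder balls of densities on $[0,1]^d$, which need not vanish at the boundary. Lemma 6 below gives the rate $k^{-\beta/d}$ there for $\beta<6d/(d-1)$. If the densities are bounded away from zero on the cube, Lemma 4 gives this rate for every $\beta$. The threshold is therefore caused by zeros and near-zeros.

## 3. Consequences of the Main Theorem

### 3.1. Penalized maximum likelihood with inid observations

Let $X_1,\ldots,X_n$, $n\ge3$, be independent random vectors with densities, and let $f_n$ be the average of these densities. Let $\mathscr M_{k,n}$ consist of the members of $\mathscr M_k$ with $\Sigma_j\succeq n^{-2}I$ for all $j$. Define $(\hat k,\hat f_n)$ as any measurable choice that maximizes

$$
\sum_{i=1}^n\log g(X_i)-\kappa kL_n,\qquad L_n\equiv\log\Big(n+\max_{i\le n}|X_i|\Big),
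\tag{3.1}
$$

to within $1$, over $k\ge1$ and $g\in\mathscr M_{k,n}$. This estimator does not depend on $(\beta,p,B)$.

**Theorem 2.** *There is a constant $\kappa_0=\kappa_0(d)$ with the following property. Suppose $\kappa\ge\kappa_0$, $f_n\in\mathscr D$, $0<t\le s$ and $t<s_*$. Then, with probability at least $1-C/n$,*

$$
d_H^2(\hat f_n,f_n)\le Cn^{-t/(1+t)}\log n,\qquad \hat k\le Cn^{1/(1+t)},
\tag{3.2}
$$

*where $C=C(d,\beta,p,B,t,\kappa)$. In particular, $E\,d_H^2(\hat f_n,f_n)=O(n^{-\gamma}\log n)$ if $\gamma<6/(d+5)$.*

### 3.2. Minimax rates in the i.i.d. case

**Theorem 3.** *Suppose the $X_i$ are i.i.d. with density $f$. Fix $B\ge B_0$ and $\kappa\ge\kappa_0$. Then, with the infimum taken over all estimators,*

$$
\inf_{\tilde f}\ \sup_{f\in\mathscr D}E_f\,d_H^2(\tilde f,f)\asymp n^{-\gamma},
\tag{3.3}
$$

*while*

$$
\sup_{f\in\mathscr D}E_f\,d_H^2(\hat f_n,f)=n^{-\min\{\gamma,\,6/(d+5)\}+o(1)}.
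\tag{3.4}
$$

*For $d\ge2$, the risk of $\hat f_n$ at the single density $f_*$ is $n^{-6/(d+5)+o(1)}$.*

The benchmark (3.3) follows from standard arguments of the type in Birgé (1983, 1986). Comparison with (3.4) shows that $\hat f_n$ has the minimax exponent if and only if $\gamma\le6/(d+5)$.

### 3.3. Equal and unequal scales on the line

Let $d=1$. The sieve in Zhang (2009) is the family $\mathscr F_\sigma$ of all normal location mixtures with scale $\sigma$. It contains every location-scale mixture whose scales are at least $\sigma$.

We also consider a minimum distance estimator in the manner of Yatracos (1985). Let $\mathbb P_n$ be the empirical measure, and put

$$
D_k(g)\equiv\sup_E\Big|\int_Eg-\mathbb P_n(E)\Big|,
$$

where $E$ ranges over unions of at most $2k$ intervals. Let $\tilde f_{n,k}$ minimize $D_k$ over $\mathscr M_k$ to within $1/n$.

**Theorem 4.** *Let $d=1$.*

(i) *If the $X_i$ are independent with $f_n\in\mathscr D(\beta,\infty,B)$, and $k=\lceil n^{1/(2\beta+1)}\rceil$, then*

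$$
E\|\tilde f_{n,k}-f_n\|_1\le C(\beta,B)\,n^{-\beta/(2\beta+1)}.
$$

(ii) *There is $c>0$ such that $d_H^2(f_*,g)\ge c\min(\sigma,1)^3$ for all $\sigma>0$ and $g\in\mathscr F_\sigma$. Moreover, $d_H^2(f_*,g)\ge ck^{-3}$ for all $g\in\mathscr M_k$ whose components have a common variance.*

Part (i) gives the classical minimax $L_1$ rate with no logarithmic factor. Part (ii) shows that unequal variances are essential, since with them Theorem 1 approximates the same $f_*$ faster than any power of $k$.

### 3.4. Related work

Kruijer, Rousseau and van der Vaart (2010) assume that $\log f$ is locally Hölder. Shen, Tokdar and Ghosal (2013) assume, among other conditions, that $(|\partial^\alpha f|/f)^{(2\beta+\epsilon)/|\alpha|}$ is integrable under $f$. This fails at $f_*$ when $\beta\ge3/2$. Both papers assume exponential tails and obtain the $L_1$ error $k^{-\beta/d}$ up to logarithms. Approximations of this kind underlie the results of Maugis-Rabusseau and Michel (2013), Canale and De Blasi (2017), and Zou, Hu, Kremling and Näf (2026). Such conditions permit the faster squared Hellinger rate $n^{-2\beta/(2\beta+d)}$, up to logarithms. Theorem 2 concerns the full Hölder class and does not recover that rate.

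Li and Barron (1999) and Ma, Wu and Yang (2024) study the reduction of continuous mixtures to finite ones. Hangelbroek and Ron (2010) obtain optimal rates at every order of smoothness for sums of Gaussians with varying scales and *signed* coefficients. Thus (2.7) is a consequence of the nonnegativity of the weights.

## 4. Discussion

The exponent $6/(d-1)$ has a geometric explanation. A nonnegative smooth function can vanish quadratically on a curved hypersurface. The layer at distance about $\delta$ from the surface then has mass of order $\delta^3$. On the outer side of a sphere, a log-concave component can follow this layer over a length of only about $\sqrt\delta$ without putting mass on the sphere. About $\delta^{-(d-1)/2}$ components are therefore needed to reach an error of $\delta^3$. The upper bound says that no other configuration of zeros or near-zeros gives a worse exponent.

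Three limitations remain. For $s\ge s_*$ we determine the exponent of the approximation error, but not its exact order. We do not know how much of the factor $\log n$ in (3.2) is necessary, or whether $\kappa$ can be taken as small as in the usual BIC. Finally, the constant in (2.5) comes from a compactness argument, and we give no efficient algorithm for (3.1).

## 5. Proofs

Several of our tools are known. Lemma 1 is a budget allocation of the kind used by Hangelbroek and Ron (2010). Lemma 2 combines the bias correction of Kruijer, Rousseau and van der Vaart (2010) and Shen, Tokdar and Ghosal (2013) with the moment matching of Ghosal and van der Vaart (2001) and Zhang (2009). The stopping rule in Lemma 6 is of Calderón–Zygmund type, as in Fefferman and Phong (1978), and cells of length $h$ and thickness $h^2$ are familiar from convex approximation (Dudley (1974)).

There are two main steps. Lemma 4 builds a positive function from below, so that each layer needs only moderate relative accuracy. This removes the logarithm. Lemmas 5 and 6 handle zeros by an affine invariant recursion.

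Throughout, $C$ and $c$ are positive constants depending only on the fixed parameters of the statement being proved. We write $|E|$ for volume and $g(E)\equiv\int_Eg$. Simplices are closed and $d$-dimensional. A *dissection* is a decomposition into simplices with disjoint interiors.

For integrable $f\ge0$, let $e_k(f)$ be its $L_1$ distance from the nonnegative multiples of members of $\mathscr M_k$, with $e_0(f)\equiv\int f$. Define

$$
[f]_t\equiv\sup_{k\ge0}(k+1)^te_k(f).
$$

This is nondecreasing in $t$ and positively homogeneous in $f$. It is unchanged when $f$ is replaced by $|\det A|\,f\circ A$ for an invertible affine map $A$. If $f$ is a density, normalizing an approximant at most doubles its error. Hence (2.5) follows from $[f]_t\le C$.

**Lemma 1.** *Let $f=\sum_if_i$ a.e., with countably many $f_i\ge0$ satisfying $[f_i]_{t'}\le a_i$.*

(i) *With $\tau=1/(1+t')$, we have $[f]_{t'}^\tau\le\sum_ia_i^\tau$.*

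(ii) *If $0<t<t'$ and $\#\{i:a_i>\epsilon\}\le K\epsilon^{-1/(1+t)}$ for all $\epsilon>0$, then $[f]_t\le C(t,t',K)$.*

**Proof.** (i) We may assume $a_i>0$ and $a\equiv\sum_ia_i^\tau<\infty$. Give $f_i$ a budget of $k_i=\lceil(k+1)a_i^\tau/a\rceil-1$ components. Then $\sum_ik_i\le k$, and

$$
e_k(f)\le\sum_ia_i(k_i+1)^{-t'}\le a^{1+t'}(k+1)^{-t'}.
$$

(ii) In decreasing order, $a_i\le(K/i)^{1+t}$. By (i), $[\sum_{i\le k}f_i]_{t'}\le Ck^{t'-t}$, so the first $k$ terms can be approximated to within $Ck^{-t}$ by $k$ components. The remaining terms have mass at most $\sum_{i>k}a_i\le Ck^{-t}$. Also $e_0(f)\le\sum_ia_i\le C$. ∎

**Lemma 2.** *Let $N=2m$ be a positive even integer. Suppose $u$ is smooth, supported in $[0,2]^d$, and has all derivatives of orders $0,\ldots,N$ bounded by $K$. Then $[u^N]_{N/(2d)}\le C(d,N,K)$.*

**Proof.** Let $v=u^N$, $0<\sigma\le1$ and $\varphi_\sigma=\varphi(\cdot\,;0,\sigma^2I)$. Put $v_\sigma=\sum_{j<m}(-\sigma^2\Delta/2)^jv/j!$, where $\Delta$ is the Laplacian. The heat semigroup satisfies

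$$
\frac{d}{d\lambda}\Big\{e^{\lambda\Delta}\sum_{j<m}\frac{(-\lambda\Delta)^jv}{j!}\Big\}=\frac{(-\lambda)^{m-1}}{(m-1)!}e^{\lambda\Delta}\Delta^mv.
$$

Integration over $0\le\lambda\le\sigma^2/2$ gives $\|\varphi_\sigma*v_\sigma-v\|_1\le C\sigma^N$.

By the product rule, $|\Delta^jv|\le C|u|^{N-2j}$. Hence $v_\sigma\ge0$ where $|u|$ exceeds a fixed multiple of $\sigma$, and $|v_\sigma|\le C\sigma^N$ elsewhere. The positive part $v_\sigma^+$ therefore also satisfies $\|\varphi_\sigma*v_\sigma^+-v\|_1\le C\sigma^N$.

Cut $[0,2]^d$ into $O(\sigma^{-2d})$ cubes of side at most $\sigma^2$. On each cube, Carathéodory's theorem replaces $v_\sigma^+(y)dy$ by a nonnegative measure with at most $N^d$ atoms and the same moments of degree less than $N$. Since $\|\partial^\alpha\varphi_\sigma\|_1\le C\sigma^{-N}$ for $|\alpha|=N$, Taylor's formula in $y$ shows that the convolution changes by at most $C(\sigma^2/\sigma)^N$ in $L_1$. Thus $O(\sigma^{-2d})$ components give error $O(\sigma^N)$. ∎

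Let $S\equiv\{x:1\ge x_1\ge\cdots\ge x_d\ge0\}$.

**Lemma 3.** *Let $P$ be a polynomial of degree at most $r$ with $0<c_0\le P\le1$ on a simplex $T$. Then $[P1_T]_t\le C(d,r,c_0,t)|T|$ for every $t>0$.*

**Proof.** By affine invariance, take $T=S$, with barycentric coordinates $\lambda_0,\ldots,\lambda_d$. Take an even $N\ge2dt$. Choose a smooth $\zeta\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\zeta^N(2^jy)=1$ for $y>0$. Such a function is obtained by dividing a bump that is positive on $(1/2,2)$ by the $N$-th root of its corresponding sum. Then, almost everywhere,

$$
P1_S=\sum_{j_0,\ldots,j_d\ge0}u_{\mathbf j}^N,\qquad u_{\mathbf j}\equiv P^{1/N}\prod_{i=0}^d\zeta(2^{j_i}\lambda_i).
$$

Each $u_{\mathbf j}$ is smooth and supported in the interior of $S$. Since $\sum_i\lambda_i=1$, a nonzero term has $2^{j_i}\le2(d+1)$ for some $i$, say $i=0$. In the coordinates $y_i=2^{j_i}\lambda_i$, $1\le i\le d$, it satisfies the conditions of Lemma 2 with $K$ independent of $\mathbf j$. Accounting for the Jacobian gives $[u_{\mathbf j}^N]_t\le C2^{-(j_0+\cdots+j_d)}$. Now apply Lemma 1(i). ∎

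For $h=2^{-j}$, $j\in\mathbb Z$, the hyperplanes $x_i\in h\mathbb Z$ and $x_i-x_l\in h\mathbb Z$ cut $\mathbb R^d$ into simplices congruent to $hS$. We call them *dyadic simplices of scale $h$*. These dissections are nested.

For a continuous function $F$ on $S$, let $\|F\|\equiv\max_S|F|$. Let $|F|_\beta$ be the infimum of all $b$ such that, on every $E\subset S$, $F$ is uniformly within $b(\operatorname{diam}E)^\beta$ of a polynomial of degree at most $r$. By Taylor's formula, (2.1) bounds this seminorm. In $[F]_t$, the function is extended by zero.

For a simplex $T\subset S$, choose an affine map $A_T$ of $S$ onto $T$, and take it to be a similarity when $T$ is dyadic. Its Lipschitz constant $\ell_T$ is at most $C\operatorname{diam}T$, and equals $h$ for a dyadic simplex of scale $h$. For $F\ge0$, the rescaled piece $F_T\equiv(|T|/|S|)\,F\circ A_T$ satisfies

$$
[F1_T]_t=[F_T]_t,\qquad \|F_T\|=\frac{|T|}{|S|}\max_TF,\qquad |F_T|_\beta\le\frac{|T|}{|S|}\ell_T^\beta|F|_\beta.
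\tag{5.1}
$$

**Lemma 4.** *If $\min_SF\ge c_0(\|F\|+|F|_\beta)$ with $c_0>0$, then $[F]_{\beta/d}\le C(d,\beta,c_0)\|F\|$.*

**Proof.** Normalize so that $\|F\|+|F|_\beta=1$. Then $c_0\le F\le1$. For each dyadic $T\subset S$ of scale $h$, choose a polynomial $P_T$ of degree at most $r$ with $|F-P_T|\le C_0h^\beta$ on $T$, where $C_0=d^{\beta/2}$. Put

$$
C_1=C_0(1+2^\beta),\qquad a=\frac{2C_1}{2^\beta-1},\qquad L_T=P_T-ah^\beta.
$$

If $T'$ is the parent of $T$, then $|P_T-P_{T'}|\le C_1h^\beta$ on $T$. Therefore

$$
C_1h^\beta\le L_T-L_{T'}\le3C_1h^\beta\quad\text{on }T.
$$

Fix a dyadic $h_0\le1$ with $(a+C_0)h_0^\beta\le c_0/2$. At scale $h_0$ we have $c_0/2\le L_T\le1$ on $T$. Telescoping gives, almost everywhere on $S$,

$$
F=\sum_{T\text{ of scale }h_0}L_T1_T+\sum_{h<h_0}\ \sum_{T\text{ of scale }h}(L_T-L_{T'})1_T.
$$

There are $h^{-d}$ terms of scale $h$. By Lemma 3, each has $[\,\cdot\,]_{t'}\le Ch^{\beta+d}$ with $t'=\beta/d+1$. At most $C\epsilon^{-d/(\beta+d)}$ of these bounds exceed $\epsilon$, so Lemma 1(ii) applies with $t=\beta/d$. ∎

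The threshold enters in the next lemma. It concerns one polynomial at a time and asserts no uniformity.

**Lemma 5.** *Suppose $\tau>(d-1)/(d+5)$ and $\tau\ge d/(\beta+d)$. Let $P\not\equiv0$ be a polynomial that is nonnegative on $S$. Define the cost of a simplex $T\subset S$ as*

$$
\Big[|T|\Big\{\max_TP+(\operatorname{diam}T)^\beta\Big\}\Big]^\tau.
$$

*For every $\epsilon>0$, there is a finite dissection of $S$ in which the simplices containing a zero of $P$ have total cost less than $\epsilon$.*

**Proof.** We use two standard facts. First, a convex polytope with a bounded number of facets has a dissection into a bounded number of simplices. Second, there are closed sets

$$
\emptyset=V_{-1}\subset V_0\subset\cdots\subset V_{d-1}=\{x\in\mathbb R^d:P(x)=0\}
$$

such that each $V_j\setminus V_{j-1}$ is empty or a smooth embedded manifold of dimension $j$. They are obtained by taking successive singular sets (Bochnak, Coste and Roy (1998, Section 3.3)).

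Call a compact set $Y\subset S$ *negligible* if, for every $\epsilon>0$, some neighborhood of $Y$ relative to $S$ has a finite dissection of total cost less than $\epsilon$. We prove by induction that $Y_j\equiv\partial S\cup(V_j\cap S)$ is negligible.

The set $Y_{-1}=\partial S$ is negligible. Indeed, the region between $S$ and a concentric copy shrunk by the factor $1-\delta$ splits into a bounded number of simplices of volume $O(\delta)$.

Suppose $Y_{j-1}$ is negligible, and fix a dissected neighborhood $U$ of it with cost less than $\epsilon/2$. Let $K$ be the part of $V_j\cap S$ outside the interior of $U$ relative to $S$. If $K$ is empty, there is nothing to prove. Otherwise $K$ is a compact subset of the manifold $W=V_j\setminus V_{j-1}$ and of the interior of $S$.

Write $W_x$ for the affine tangent space of $W$ at $x$. Covering $K$ by finitely many graph charts gives a constant $C'$ such that, for all small $h$:

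- $K$ meets at most $C'h^{-j}$ closed cubes of the grid of side $h$;
- for $x\in K$, every point of $K$ within $\sqrt d\,h$ of $x$ is at distance less than $C'h^2$ from $W_x$;
- for $x\in K$, every point of $W_x$ within $\sqrt d\,h$ of $x$ is within $C'h^2$ of $W$.

In the rest of this proof, constants may depend on $P$ and $U$, but not on $h$.

For small $h$, every grid cube $Q$ that meets $K$ lies inside $S$. Choose $x\in K\cap Q$ and orthonormal coordinates normal to $W_x$, with origin $x$. Let $R_Q$ be the part of $Q$ on which these $d-j$ coordinates are at most $C'h^2$ in absolute value. Points of $K\cap Q$ satisfy these inequalities strictly, so the union of the $R_Q$ is a neighborhood of $K$.

Each $R_Q$ is a convex polytope with at most $4d$ facets, diameter $O(h)$, and volume $O(h^{2d-j})=O(h^{d+1})$. Each of its points is within $O(h^2)$ of a zero of $P$ in the interior of $S$. Such a zero is a local minimum, so $\nabla P$ vanishes there. Hence $\max_{R_Q}P=O(h^4)$.

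Cut each $R_Q$ by the finitely many facet hyperplanes of the simplices of $U$. Discard the cells contained in $U$ and dissect the others. This produces $O(1)$ simplices per cube. Their total cost is

$$
O\big(h^{-(d-1)}\{h^{(d+5)\tau}+h^{(d+1+\beta)\tau}\}\big),
$$

which tends to zero with $h$. Adding them to $U$ shows that $Y_j$ is negligible.

Finally, take a dissected neighborhood $U$ of $Y_{d-1}$ with cost less than $\epsilon$. Cut $S$ by the facet hyperplanes of its simplices, and dissect the cells not contained in $U$. These cells contain no zero of $P$, because their interiors miss $U$ and $U$ is a relative neighborhood of every zero. ∎

**Lemma 6.** *Suppose $0<t\le\beta/d$ and $t<s_*$. For every continuous $F\ge0$ on $S$,*

$$
[F]_t\le C(d,\beta,t)\,(\|F\|+|F|_\beta).
$$

**Proof.** Put $\tau=1/(1+t)$, which satisfies both conditions of Lemma 5. We may assume $|F|_\beta<\infty$. Pieces that vanish identically are discarded throughout.

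*Step 1: nearly polynomial functions.* We claim that there are $\eta,c_1\in(0,1)$ and $J<\infty$, depending only on $(d,\beta,t)$, with the following property. If $F\ge0$ and $|F|_\beta\le\eta\|F\|$, then $S$ has a dissection into at most $J$ simplices, labeled good or bad, such that $F\ge c_1\|F\|$ on the good ones and

$$
\sum_{T\text{ bad}}\|F_T\|^\tau\le\frac12\|F\|^\tau,\qquad
\sum_{T\text{ bad}}|F_T|_\beta^\tau\le\frac14|F|_\beta^\tau.
\tag{5.2}
$$

Let $\mathscr P$ be the compact set of polynomials of degree at most $r$ with $P\ge0$ on $S$ and $\|P\|=1$. For $P\in\mathscr P$, apply Lemma 5 with a small $\epsilon=\epsilon(d,\beta,t)$, and call a simplex bad if it contains a zero of $P$. The dissection is finite, and $P$ has a positive minimum on each good simplex. By (5.1), there is therefore $\delta_P>0$ such that every $F\ge0$ with $\|F\|=1$ and $\|F-P\|\le2\delta_P$ satisfies (5.2) and is at least $\delta_P$ on the good simplices.

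Finitely many open balls with centers $P$ and radii $\delta_P$ cover $\mathscr P$. Let $c_1\in(0,1)$ be a lower bound for their radii, and let $J$ bound the sizes of their dissections.

If $\|F\|=1$ and $|F|_\beta\le\eta$, some polynomial $P_1$ of degree at most $r$ satisfies $F\le P_1\le F+C\eta$. Then $P_1/\|P_1\|\in\mathscr P$ is within $2C\eta$ of $F$. Choosing $2C\eta\le c_1$ proves the claim.

By (5.1), each good piece $F_T$ satisfies the hypothesis of Lemma 4 with a fixed $c_0$. Hence

$$
\sum_{T\text{ good}}[F_T]_t^\tau\le C\|F\|^\tau.
\tag{5.3}
$$

*Step 2: reduction to nearly polynomial functions.* For general $F$, let $b=|F|_\beta$. Select the maximal dyadic simplices $T\subset S$ whose scales $h_T$ satisfy $bh_T^\beta\le\eta\max_TF$. They have disjoint interiors and cover $\{F>0\}$. For each of them,

$$
|F_T|_\beta\le bh_T^{\beta+d}\le\eta\|F_T\|,
$$

so Step 1 applies to $F_T$. If $T\ne S$, its parent fails the selection rule, which gives $\|F_T\|\le(2^\beta/\eta)\,bh_T^{\beta+d}$. Since $\sum_Th_T^d\le1$ and $(\beta+d)\tau\ge d$,

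$$
\sum_T\|F_T\|^\tau\le\|F\|^\tau+Kb^\tau,\qquad \sum_T|F_T|_\beta^\tau\le b^\tau,\qquad K\equiv(2^\beta/\eta)^\tau.
\tag{5.4}
$$

*Step 3: iteration.* Define $\Phi(F)\equiv\|F\|^\tau+2K|F|_\beta^\tau$. One round consists of Step 2, followed by Step 1 on each resulting piece. By (5.3) and (5.4), the sum of $[\,\cdot\,]_t^\tau$ over the good pieces of this round is at most $C\Phi(F)$. By (5.2) and (5.4), the sum of $\Phi$ over the bad pieces is at most

$$
\tfrac12\big(\|F\|^\tau+Kb^\tau\big)+\tfrac14\cdot2Kb^\tau=\tfrac12\Phi(F).
$$

Repeat the round on every bad piece. After $m$ rounds, the bad pieces have total mass at most $\{2^{-m}\Phi(F)\}^{1/\tau}$, which tends to zero. Thus $F$ is almost everywhere the sum of all good pieces, mapped back to their original positions. Lemma 1(i) gives

$$
[F]_t^\tau\le C\sum_{m\ge0}2^{-m}\Phi(F)=2C\Phi(F).\qquad∎
$$

The last lemma is for the lower bound. We take log-concave densities to be upper semicontinuous, so that they attain their maxima on $\mathbb R^d$ and on compact sets.

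**Lemma 7.** *Let $q(x)=|x|^2-1$ and $\delta,\eta\in(0,1]$. Put $E_0=\{0\le q\le\eta\delta\}$ and $E_1=\{\delta\le q\le2\delta\}$. For every log-concave density $\psi$ there is a point $z$ such that*

$$
\psi\big(E_1\cap\{|x-z|\ge8\sqrt\delta\}\big)\le2^d\eta^{-1}\psi(E_0).
$$

**Proof.** Let $z$ maximize $\psi$ over the ball $\{q\le2\delta\}$. Within this ball, $\psi$ is nonincreasing along every ray $z+\rho e$, $\rho\ge0$, $|e|=1$.

Consider a ray that contains a point of $E_1$ with $\rho\ge8\sqrt\delta$. On its line, $q=(\rho-\rho_0)^2-a$ for some $\rho_0$ and $a$. The chord $\{q\le2\delta\}$ has length $2\sqrt{a+2\delta}\ge8\sqrt\delta$, so $a\ge14\delta$. The set $\{0\le q\le2\delta\}$ therefore meets the line in two intervals, each of length at most $\sqrt\delta$.

The first interval begins at some $\rho\le0$. Hence all points of $E_1$ with $\rho\ge8\sqrt\delta$ lie in the second interval. There,

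$$
\rho=\rho_0+\sqrt{a+q}\ge7\sqrt\delta,\qquad 0\le q\le2\delta,
$$

and the weight $\rho^{d-1}d\rho/dq$ varies by a factor of at most $(8/7)^{d-1}\sqrt{16/14}\le2^d$. Since $\psi$ is nonincreasing in $q$ on this interval, $\int_\delta^{2\delta}\psi\,dq\le\eta^{-1}\int_0^{\eta\delta}\psi\,dq$. Integration in polar coordinates about $z$ completes the proof. ∎

**Proof of Theorem 1.** (i) For $p=\infty$, all members of $\mathscr D$ are supported in one simplex, and Lemma 6 gives the result.

Let $p<\infty$, so that $s<\beta/d$. Choose $t'$ with $t<t'<\min(\beta/d,s_*)$. Select the maximal dyadic simplices $T$ of $\mathbb R^d$ with $f(T)\ge h_T^{\beta+d}$. They have $h_T\le1$ and disjoint interiors, and they cover $\{f>0\}$. By maximality, $f(T)\le(2h_T)^{\beta+d}$.

On $T$, the function $f$ is within $Ch_T^\beta$ of a polynomial of degree at most $r$. The equivalence of norms on such polynomials gives

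$$
\max_Tf\le Cf(T)/|T|+Ch_T^\beta\le Ch_T^\beta.
$$

After rescaling, Lemma 6 yields $[f1_T]_{t'}\le Ch_T^{\beta+d}$.

For $h\le1$, put $M=h^{-\beta/(p+d)}$. Among the selected simplices with $h_T\ge h$, at most $C(M/h)^d$ meet $\{|x|\le M\}$, by volume comparison. By (2.2), at most $(B/M)^ph^{-\beta-d}$ do not. Both counts are $O\{(h^{\beta+d})^{-1/(1+s)}\}$. Since $t\le s$, Lemma 1(ii) gives $[f]_t\le C$.

(ii) We use the inequality

$$
\big|\sqrt{f(E)}-\sqrt{g(E)}\big|\le d_H(f,g),
\tag{5.5}
$$

which holds for every Borel set $E$.

First let $d\ge2$ and $g\in\mathscr L_k$. Apply Lemma 7 to each component, and let $E_1'$ be $E_1$ with the $k$ resulting balls removed. Then $g(E_1')\le2^d\eta^{-1}g(E_0)$. Each ball removes volume at most $C\delta^{(d+1)/2}$, while $|E_1|\asymp\delta$. Take $\delta=c_2k^{-2/(d-1)}$ with $c_2$ so small that $|E_1'|\ge|E_1|/2$.

Then $f_*(E_1')\ge c\delta^3$ and $f_*(E_0)\le C\eta^3\delta^3$, with constants free of $\eta$. Writing $H=d_H(f_*,g)$, we obtain from (5.5)

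$$
\sqrt{c\delta^3}-H\le\sqrt{2^d/\eta}\,\Big(\sqrt{C\eta^3\delta^3}+H\Big).
$$

A small fixed $\eta$ gives $H^2\ge c'\delta^3$, which is (2.7).

It remains to prove the bound $ck^{-s}$. Let $f_0$ be a smooth density supported in the unit ball. For small $h$, put

$$
M=h^{-\beta/(p+d)},\qquad \epsilon=h^{\beta+d},\qquad m=\lfloor c_3(M/h)^d\rfloor,
\tag{5.6}
$$

where $M=1$ for $p=\infty$ and $c_3$ is small. Then $m\epsilon\asymp\epsilon^\gamma\asymp m^{-s}$. Choose $2m$ distinct points $x_{j,0},x_{j,1}$, $j\le m$, of $10h\mathbb Z^d$ in $\{2M\le|x|\le3M\}$. For $v\in\{0,1\}^m$, define

$$
f_v(x)=(1-m\epsilon)f_0(x)+h^\beta\sum_{j=1}^mf_0\Big(\frac{x-x_{j,v_j}}h\Big).
\tag{5.7}
$$

The small bumps are separated and lie in $\{|x|\le4M\}$. For finite $p$, their total mass is at most $M^{-p}$. Thus $f_v\in\mathscr D$ for $B\ge B_0(d,\beta)$. We take $B_0$ so large that $f_*\in\mathscr D$ as well.

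Let $\psi$ be log-concave with mode $z$, and let $y$ be a bump center with $|y-z|\ge5h$. The contraction towards $z$ with ratio $1-3h/|y-z|\ge2/5$ does not decrease $\psi$. It maps the ball $\{|x-y|\le h\}$ into the annulus $\{2h\le|x-y|\le4h\}$. The $\psi$-mass of the ball is therefore at most $(5/2)^d$ times that of the annulus.

Choose $h$ so that $2k\le m\le Ck$, and fix $v$ and $g\in\mathscr L_k$, with one mode for each component. At least $m-k$ bump centers of $f_v$ are at distance $5h$ or more from all $k$ modes. Let $E$ and $E'$ be the unions of their balls and of their annuli. Then

$$
g(E)\le(5/2)^dg(E'),\qquad f_v(E)\ge m\epsilon/2,\qquad f_v(E')=0.
$$

By (5.5), $d_H^2(f_v,g)\ge cm\epsilon\ge c'k^{-s}$. ∎

**Proof of Theorem 2.** This is a model selection argument (Barron, Birgé and Massart (1999)) based on the square-root likelihood bound of Wong and Shen (1995), in the inid form used by Zhang (2009). Write $f=f_n$ and $\Lambda(g)=\sum_i\log\{g(X_i)/f(X_i)\}$. By independence and the arithmetic–geometric mean inequality, for every $G\ge0$,

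$$
E\prod_{i=1}^nG(X_i)\le\Big(\int Gf\Big)^n.
\tag{5.8}
$$

*An upper bound on the likelihood.* Fix an integer $\ell\ge\log n$. Put $R=e^\ell$, $D=\{|x|\le R\}$ and $\eta=R^{-d-2}$.

A normal density with $\Sigma\succeq n^{-2}I$ is at most $n^d$, and its derivatives in $(\xi,\Sigma)$ are $O(n^{d+2})$. If it exceeds $\eta/8$ somewhere on $D$, then $\det\Sigma\le64\eta^{-2}$. It follows that $\|\Sigma\|$, and then $|\xi|$, are bounded by a power of $R$ depending only on $d$. Discretize these parameters, replace all other components by zero, and discretize the weights in $\ell_1$. This shows that every subset of $\mathscr M_{k,n}$ has an $\eta$-net in the supremum norm on $D$, with centers in that subset and at most $e^{C_dk\ell}$ elements.

For an integer $j\ge0$, apply this to the subset on which $nd_H^2(g,f)\ge j$. By (5.8), each center $g_0$ satisfies

$$
E\prod_{i=1}^n\Big\{\frac{g_0(X_i)+\eta}{f(X_i)}\Big\}^{1/2}1_D(X_i)\le\exp\Big(-\frac j2+n\sqrt{\eta|D|}\Big)\le Ce^{-j/2}.
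$$

Consider the event that all $X_i\in D$ and some $g$ in the subset has $\Lambda(g)/2\ge-j/4+(C_d+2)k\ell$. By Markov's inequality, its probability is at most $Ce^{-j/4-2k\ell}$. Sum over $j$, $k$ and $\ell$, and then take $\ell=\lceil L_n\rceil\le2L_n$. For a suitable $\kappa_0(d)$, with probability at least $1-C/n$,

$$
\Lambda(g)\le-\frac n2d_H^2(g,f)+\frac{\kappa_0}2kL_n\quad\text{for all }k\ge1,\ g\in\mathscr M_{k,n}.
\tag{5.9}
$$

*A mixture with large likelihood.* By (2.1), $\|f-f*\varphi_{1/n}\|_\infty\le Cn^{-\min(\beta,1)}$. Splitting the integral at a radius and optimizing it by means of (2.2) gives

$$
\|f-f*\varphi_{1/n}\|_1=2\int(f-f*\varphi_{1/n})^+\le Cn^{-\min(\beta,1)p/(p+d)}\le Cn^{-\gamma},
$$

where $p/(p+d)=1$ for $p=\infty$. Let $k=\lceil n^{1/(1+t)}\rceil$. Convolving the mixture from Theorem 1 with $\varphi_{1/n}$ therefore gives $g\in\mathscr M_{k,n}$ with $\|f-g\|_1\le Ck/n$.

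Now let $R=Bn^{2/p}$, $D=\{|x|\le R\}$ and

$$
g_1=(1-1/n)g+\varphi_R/n\in\mathscr M_{k+1,n}.
$$

By (2.2), all $X_i$ lie in $D$ with probability at least $1-1/n$, and then $L_n\le C\log n$. On $D$ we have $f/g_1\le n^a$ for a constant $a\ge1$. Put $\lambda=1/(a\log n)$. Treating the cases $f/g_1\le2$ and $f/g_1>2$ separately gives

$$
f\{(f/g_1)^\lambda-1\}\le4(f-g_1)^+\quad\text{on }D.
$$

By (5.8) and Markov's inequality, with probability at least $1-2/n$, all $X_i\in D$ and

$$
-\Lambda(g_1)\le\lambda^{-1}\big(4n\|f-g_1\|_1+\log n\big)\le Ck\log n.
\tag{5.10}
$$

*Conclusion.* By (3.1),

$$
\Lambda(\hat f_n)-\kappa\hat kL_n\ge\Lambda(g_1)-\kappa(k+1)L_n-1.
$$

With (5.9) and (5.10), this gives $nd_H^2(\hat f_n,f)+\kappa\hat kL_n\le Ck\log n$. Since $L_n\ge\log n$, (3.2) follows. The bound in expectation follows from $d_H^2\le2$. ∎

**Proof of Theorem 3.** Take $\epsilon=1/(2n)$ in (5.6), so that $m/n\asymp n^{-\gamma}$.

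For the lower bound in (3.3), let $v$ in (5.7) be uniformly distributed. With probability $(1-\epsilon)^n\ge1/2$, no observation falls in the $j$-th pair of balls, and then the posterior of $v_j$ is uniform. The two alternatives are at squared Hellinger distance $2\epsilon$ on this pair. Any estimator therefore has posterior expected loss at least $\epsilon/2$ there. Summing over $j$ gives a Bayes risk of at least $m\epsilon/4$.

For the upper bound, the Hölder ball on a unit cube has supremum norm entropy $O(h^{-d})$ at radius $h^\beta$ (Kolmogorov and Tikhomirov (1961)). Cover $\{|x|\le BM\}$ by $O(M^d)$ unit cubes and use (2.2) outside it. This gives a net for $\mathscr D$ with log-cardinality $O(m)$ and $L_1$ radius $O(m/n)$. A class with a Hellinger $\delta$-net of cardinality $N$ admits an estimator with squared Hellinger risk $O\{\delta^2+(1+\log N)/n\}$ (Birgé (1983)). This proves (3.3).

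Let $d\ge2$. Since $f_*$ is infinitely differentiable with compact support, (3.2) holds at $f_*$ for every $t<s_*$. On that event, (2.7) gives

$$
d_H^2(\hat f_n,f_*)\ge c\hat k^{-s_*}\ge c'n^{-s_*/(1+t)}.
$$

Letting $t\uparrow s_*$ in this bound and in (3.2) shows that the risk at $f_*$ is $n^{-6/(d+5)+o(1)}$. Together with (3.3) and Theorem 2, this proves (3.4). For $d=1$, (3.3) and Theorem 2 suffice. ∎

**Proof of Theorem 4.** (i) A nonzero linear combination of $m$ univariate normal densities with distinct variances has at most $2(m-1)$ zeros (Kalai, Moitra and Valiant (2010)). Strict sign changes persist under small perturbations of the variances. Hence the difference of any $g,g'\in\mathscr M_k$ changes sign at most $4k-2$ times, and $\|g-g'\|_1\le2D_k(g)+2D_k(g')$. For every $g\in\mathscr M_k$, it follows that

$$
\|\tilde f_{n,k}-f_n\|_1\le3\|g-f_n\|_1+4D_k(f_n)+2/n.
$$

Unions of $2k$ intervals have VC dimension $4k$, so $ED_k(f_n)\le C\sqrt{k/n}$. This is the usual symmetrization and chaining bound (Devroye and Lugosi (2001, Chapters 3 and 4)), whose proof uses only independence. Now apply (2.5) with $t=\beta$.

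(ii) The families $\mathscr F_\sigma$ decrease as $\sigma$ increases, so we may assume $\sigma\le1/6$ in the first assertion. For $g\in\mathscr F_\sigma$, the function $g(x)e^{x^2/(2\sigma^2)}$ is a Laplace transform and hence log-convex. Thus $g^2(x+\sigma)\le e\,g(x)g(x+2\sigma)$.

For $0<\eta\le1$, put $I_j=[1+j\sigma,\,1+(j+\eta)\sigma]$. The Cauchy–Schwarz inequality gives

$$
g(I_1)^2\le e\,g(I_0)\,g(I_2).
$$

On the other hand, $f_*(I_0)\asymp\eta^3\sigma^3$ and $f_*(I_1)\asymp f_*(I_2)\asymp\eta\sigma^3$. If $d_H^2(f_*,g)\le\eta^3\sigma^3$ with $\eta$ small, then (5.5) yields $c\eta^2\le C\eta^4$. This is false for a sufficiently small fixed $\eta$, which proves the first assertion.

If $g$ has $k$ components of common scale $\sigma$, it puts mass more than $1/2$ on a set of length at most $2k\sigma$. Since $f_*$ is bounded, either $d_H(f_*,g)\ge c$ or $\sigma\ge c/k$. The second assertion follows from the first. ∎
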